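# Classical limit of the quantum Monge–Kantorovich distance and the critical dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every quantum cost matrix induces a genuine distance between density matrices of order $N$: the largest metric below the square root of the optimal transport cost. We study its classical limit for well-localized coherent states on a compact geodesic space of dimension $D$. For an explicit cost matrix and $D\le2$, the induced distance equals the Wasserstein-2 distance between Husimi distributions up to $O(1/\sqrt{\log N})$, uniformly over all states. For $D>2$ the same holds for mixtures of coherent states and for states whose eigenvalues are at most $N^{2/D-1}/\log^{13}N$. For $\mathrm{SU}(m+1)$ coherent states this is optimal among all invariant cost matrices: the rate cannot be improved for $m=1$, and for $m\ge2$ uniform convergence fails already at the eigenvalue bound $N^{2/D-1}$. For the cost matrix of an arbitrary $N$-point geometry, the largest distance between a state and its diagonal part is the square root of a capacity, up to universal factors and a mesh term.

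---

*Introduction.*—A distance between quantum states that is to be useful in the semiclassical regime has to reflect the geometry of phase space. Życzkowski and Słomczyński [1] obtained one by applying classical optimal transport to Husimi distributions. It has the semiclassical property: two coherent states are, asymptotically, as far apart as their centers.

Friedland, Eckstein, Cole and Życzkowski [2] asked for a transport distance built directly from quantum couplings. They constructed one for qubits and conjectured that the root of their transport cost obeys the triangle inequality in every dimension. They also proposed a cost for points on a line, with a view to the classical limit. The conjecture was disproved by Miller [3], and Gao, Ji and Yu [4] showed that the inequality fails for every cost matrix when $N\ge3$. What survives is the *induced* distance of [5], obtained by minimizing over chains of couplings. It is always a metric, but to our knowledge its relation to phase-space geometry has not been determined.

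Other approaches reach parts of the goal. The coupling costs of [6,7] are bounded by classical Wasserstein distances, from below for all states and from above for mixtures of coherent states, up to small terms (see also [8]). They are not metrics, because their self-distance is positive. Separable couplings give a metric for the unitarily invariant cost [9], which carries no phase-space geometry. Uniform classical limits are known for metrics not defined by couplings: Rieffel's distances of order one [10], discrete transport metrics [11], and the Carlen–Maas distances, for which Cotler and Hernández [12] obtained an $O(\sqrt\hbar)$ error in every dimension.

In this work we show that quantum couplings yield a true metric with the semiclassical property. For one degree of freedom it reproduces the whole Wasserstein geometry, uniformly over all states. We then show that beyond one degree of freedom this is impossible for every $\mathrm{SU}(m+1)$-invariant cost. Finally, we explain the threshold by a capacity and settle the example of the line.

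*Induced transport distance.*—Let $\Omega_N$ be the set of density matrices of order $N$, let $S$ be the SWAP operator, and put $P_\pm=\frac12(\mathbb 1\pm S)$. Following [2], a *quantum cost matrix* is a matrix $C\ge0$ on $\mathbb C^N\otimes\mathbb C^N$ whose kernel is the symmetric subspace. The transport cost is
$$T_C(\rho,\sigma)=\min\{\operatorname{Tr}C\omega:\ \omega\ge0,\ \operatorname{Tr}_B\omega=\rho,\ \operatorname{Tr}_A\omega=\sigma\}.$$
It is symmetric and jointly convex, and it vanishes exactly when $\rho=\sigma$ [2]. The induced distance is
$$\mathcal W_C(\rho,\sigma)=\inf\sum_{k=1}^n\sqrt{T_C(\rho_{k-1},\rho_k)},\tag{1}$$
where the infimum runs over all finite chains of states from $\rho_0=\rho$ to $\rho_n=\sigma$. It is the largest metric below $\sqrt{T_C}$ [5].

*Coherent states.*—Let $(X,d)$ be a compact geodesic metric space and let $D\ge1$. For $N$ in an infinite set of integers put
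$$h=N^{-1/D},\qquad \varepsilon=(\log N)^{-1/2}.$$
A *system of coherent states of dimension $D$* consists, for each such $N$, of a Borel measure $\lambda$ on $X$, written $dx$, and a measurable family of unit vectors $|x\rangle\in\mathbb C^N$, $x\in\operatorname{supp}\lambda$. Write $\Pi_x=|x\rangle\langle x|$. We require, with a constant $K\ge1$ independent of $N$:

- (H1) $\int\Pi_x\,dx=\mathbb 1$;
- (H2) every closed ball of radius $t\in[Kh,1]$ has measure between $Nt^D/K$ and $KNt^D$;
- (H3) $|\langle x|y\rangle|\le Ke^{-d(x,y)/(Kh)}$.

The main example is $X=\mathbb{CP}^m$ with the Fubini–Study distance and the $\mathrm{SU}(m+1)$ coherent states $|x\rangle=z^{\otimes n}$, where the unit vector $z$ represents $x$. Here $N=\binom{n+m}{m}$, $D=2m$, the measure $\lambda$ is uniform and $|\langle x|y\rangle|=\cos^nd(x,y)$. The case $m=1$ describes a spin $n/2$. Another example is an orthonormal basis labeled by a regular grid in $[0,1]^D$, with the counting measure.

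The Husimi distribution of a state is $H_\rho=\langle x|\rho|x\rangle\,dx$. With $W_p$ the classical Wasserstein distance, we write
$$M_p(\rho,\sigma)=W_p(H_\rho,H_\sigma).$$
Thus $M_1$ is the Monge distance of [1]. For functions on $X$ and on $X\times X$ we set
$$\hat f=\int f(x)\,\Pi_x\,dx,\qquad \hat F=\iint F(x,y)\,\Pi_x\otimes\Pi_y\,dx\,dy .$$
The operator norm is denoted by $\|\cdot\|$. Asymptotic statements refer to large $N$, and implied constants never depend on $N$ or on the states.

*The classical limit.*—Consider the quantum cost matrix
$$C=4P_-\hat c,\qquad c=h^2+d^2+\varepsilon^{-4}d^3 .\tag{2}$$
For an orthonormal basis this is the prescription of [2], recalled in (4) below, with $E=4c$. On $\mathbb{CP}^m$ it is *invariant*: it commutes with the diagonal action of $\mathrm{SU}(m+1)$. All the results that follow are proved in the Supplemental Material (SM).

**Theorem 1.** *Assume (H1)–(H3) and let $C$ be given by (2). Then $\mathcal W_C\ge M_2-O(\varepsilon)$ on $\Omega_N\times\Omega_N$. Moreover,*
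$$|\mathcal W_C(\rho,\sigma)-M_2(\rho,\sigma)|=O\big(1/\sqrt{\log N}\big)\tag{3}$$
*in each of the following cases:*

*(a) $D\le2$, and $\rho,\sigma$ are arbitrary;*

*(b) $D$ is arbitrary, and each of $\rho,\sigma$ either is a mixture of coherent states or has norm at most $N^{2/D-1}/\log^{13}N$.*

In particular $\mathcal W_C(\Pi_x,\Pi_y)=d(x,y)+O(\varepsilon)$ in every dimension, which is the semiclassical property. Every probability measure on $X$ lies within $O(h)$ of a Husimi distribution. Hence for $D\le2$ the spaces $(\Omega_N,\mathcal W_C)$ converge in the Gromov–Hausdorff sense to the Wasserstein-2 space over $X$. For spins the limit is the Wasserstein space over the sphere.

The main step of the proof shows that a chain of entangled couplings can destroy a macroscopic superposition at vanishing cost, using only short-range exchanges. For $D=2$ the cost at any single length scale is of order one. The gain comes from using about $\log N$ scales at once.

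*The critical dimension.*—The restrictions in Theorem 1 are not caused by the choice (2). For $D\ge2$ put
$$\operatorname{err}(C)=\sup\big\{|\mathcal W_C(\rho,\sigma)-M_2(\rho,\sigma)|:\ \|\rho\|,\|\sigma\|\le N^{2/D-1}\big\}.$$
For $D=2$ the supremum runs over all pairs of states.

**Theorem 2.** *Assume (H1)–(H3) with $D\ge2$. Let $C=C_N$ be quantum cost matrices satisfying one of the following conditions, where $a>0$ is fixed:*

*(i) $C\ge aP_-(h^2+\widehat{d^2})$;*

*(ii) the coherent states are those of $\mathrm{SU}(m+1)$, and $C$ is invariant;*

*(iii) the coherent states are those of $\mathrm{SU}(m+1)$, and $\mathcal W_C\ge aM_1$.*

*Then there is $a'>0$ such that, for large $N$,*
$$\operatorname{err}(C)\ge\begin{cases}a'/\sqrt{\log N},&D=2,\\ a',&D>2.\end{cases}$$

Thus an invariant cost on $\mathbb{CP}^m$ with $\sup|\mathcal W_C-M_2|\to0$ exists if and only if $m=1$. The best possible rate for spins is of order $1/\sqrt{\log N}$. For $m\ge2$, the min-entropy that guarantees classical behavior is $(1-1/m)\log N$, up to $O(\log\log N)$.

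The chains in (1) are indispensable.

**Proposition 3.** *Assume (H1)–(H3). For any matrices $C=C_N\ge0$, the supremum of $|\sqrt{T_C}-M_2|$ over pairs of pure states stays bounded away from zero as $N\to\infty$.*

If $\sqrt{T_C}$ were a metric, it would coincide with $\mathcal W_C$. The failure of the triangle inequality is therefore necessary for a uniform classical limit.

*Arbitrary classical geometry.*—To any symmetric matrix $E$ with positive off-diagonal entries, Ref. [2] assigns
$$C^Q_E=\sum_{i<j}E_{ij}|\psi^-_{ij}\rangle\langle\psi^-_{ij}|,\qquad|\psi_{ij}^-\rangle=\tfrac1{\sqrt2}\big(|i,j\rangle-|j,i\rangle\big).\tag{4}$$
Write $\mathcal W_E$ for the induced distance. Define $\operatorname{mesh}E=\max_i\min_{j\ne i}E_{ij}$ and
$$\operatorname{cap}E=\max\Big\{\sum_i\mu_i:\ \mu_i\ge0,\ \sum_{i\ne j}\frac{\mu_i}{E_{ij}}\le1\ \text{ for all }j\Big\}.$$
This is the largest total charge whose potential for the kernel $1/E$ nowhere exceeds one.

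**Theorem 4.** *For every $N\ge2$ and every such $E$,*
$$\tfrac14\big(\sqrt{\operatorname{cap}E}-\sqrt{\operatorname{mesh}E}\big)\le\sup_{\rho\in\Omega_N}\mathcal W_E(\rho,\operatorname{diag}\rho)\le6\sqrt{\operatorname{cap}E}.$$

So, along a sequence of geometries with vanishing mesh, coherence becomes invisible exactly when the capacity tends to zero. For $E=d^2$ this is a discrete Riesz capacity, and the kernel $d^{-2}$ is locally integrable exactly when $D>2$. This accounts for the threshold. It is reminiscent of Voiculescu's theorem that two commuting self-adjoint operators, but in general not three, are simultaneously diagonal modulo Hilbert–Schmidt operators [13].

We can now treat the line cost of [2] and its powers. Place $|i\rangle$ at the point $i/N\in[0,1]$.

**Corollary 5.** *Let $E_{ij}=|i-j|^p$ with a fixed $p>0$. There exist factors $s_N$ with $\sup_{\rho,\sigma}|s_N\mathcal W_E-M_2|\to0$ if and only if $p>2$. In that case one can take $s_N=2/N$.*

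The limit is the distance of order two for every $p>2$, while the quadratic cost itself does not produce it. This is the reason for the cubic term in (2).

*Outlook and conclusions.*—Quantum couplings, used in chains, give a true metric with the semiclassical property for every system satisfying (H1)–(H3). In dimension at most two this metric approximates the Wasserstein distance on all states. Above dimension two it keeps a random pure state at a macroscopic distance from the maximally mixed state, although their Husimi distributions are close. We do not know whether a uniform limit on $\mathbb{CP}^m$, $m\ge2$, can be restored by a cost that breaks the symmetry and violates both (i) and (iii).

---

# Supplemental Material

## A. Two estimates for the induced distance

In this section $C$ is any quantum cost matrix, and its negative powers are taken on the antisymmetric subspace. For a Hermitian $V$ put $\nabla V=V\otimes\mathbb 1-\mathbb 1\otimes V$. This operator anticommutes with $S$.

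**Lemma A1.** *For all states $\rho,\sigma$,*
$$|\operatorname{Tr}V(\rho-\sigma)|\le2\|C^{-1/2}\nabla V\|\,\mathcal W_C(\rho,\sigma)\le4\|(V\otimes\mathbb 1)C^{-1}(V\otimes\mathbb 1)\|^{1/2}\,\mathcal W_C(\rho,\sigma).$$

*Proof.* We have $\nabla V=P_-\nabla V+\nabla VP_-$. For any coupling $\omega$, the Cauchy–Schwarz inequality gives
$$|\operatorname{Tr}\omega\nabla V|\le2|\operatorname{Tr}\omega C^{1/2}C^{-1/2}\nabla V|\le2\|C^{-1/2}\nabla V\|\sqrt{\operatorname{Tr}C\omega}.$$
Sum this along a chain. The second inequality follows from $SCS=C$. ∎

Our upper bounds use an infinitesimal form of a coupling, in the spirit of Benamou and Brenier [14].

**Definition A2.** A *flow* is a pair of linear maps $\xi,\eta$ from a common finite-dimensional Hilbert space into the symmetric and the antisymmetric subspace, respectively. Its *current*, *load* and *energy* are
$$J=2\operatorname{Tr}_B(\xi\eta^\dagger+\eta\xi^\dagger),\qquad\gamma=\operatorname{Tr}_B\xi\xi^\dagger,\qquad\mathcal E=\operatorname{Tr}C\eta\eta^\dagger.$$

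The current is traceless. All three quantities add when flows are combined on the direct sum of their domains. Replacing $(\xi,\eta)$ by $(\sqrt u\,\xi,\,t\eta/\sqrt u)$ rescales them as
$$(J,\gamma,\mathcal E)\mapsto(tJ,\ u\gamma,\ t^2\mathcal E/u).\tag{A1}$$

**Lemma A3.** *Consider a flow and two states $\rho,\sigma$.*

*(a) If $\rho-\sigma=J$, $\gamma\le\rho$ and $\gamma\le\sigma$, then $\mathcal W_C(\rho,\sigma)\le\sqrt{\mathcal E}$.*

*(b) If $\gamma\le\rho+\sigma$, then $\mathcal W_C(\rho,\sigma)\le\sqrt{8\mathcal E}+\sqrt{2\|C\|\,\|\rho-\sigma-J\|_1}$.*

*Proof.* By convexity, for any state $\tau$,
$$T_C\big(\rho,(1-t)\rho+t\tau\big)\le t\|C\|.\tag{A2}$$

(a) Mix both states with a weight $t$ of $\mathbb 1/N$, and multiply $J,\gamma,\mathcal E$ by $1-t$. By (A2) we may let $t\to0$ at the end. We can therefore assume that $\rho-\gamma$ and $\sigma-\gamma$ are positive definite.

Put $\gamma'=\operatorname{Tr}_B\eta\eta^\dagger$. The positive matrix $(\xi+s\eta)(\xi+s\eta)^\dagger$ has cost $s^2\mathcal E$. Conjugation by $S$ changes the sign of $s$, so its marginals are $\gamma+s^2\gamma'\pm sJ/2$.

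Cut the segment from $\rho$ to $\sigma$ into $1/s$ equal pieces. A piece with midpoint $\tau$ has endpoints $\tau\pm sJ/2$. For small $s$ the matrix $\tau-\gamma-s^2\gamma'$ is positive, so it has a self-coupling of zero cost. Adding this self-coupling gives a coupling of the endpoints with cost $s^2\mathcal E$. The resulting chain has length at most $\sqrt{\mathcal E}$.

(b) Suppose first that $\rho-\sigma=J$. We have $(1-t)\rho+t\sigma\ge\min(t,1-t)\gamma$. Apply (a) and (A1) to short pieces of the segment, and (A2) at its two ends. In the limit,
$$\mathcal W_C(\rho,\sigma)\le\sqrt{\mathcal E}\int_0^1\frac{dt}{\sqrt{\min(t,1-t)}}=\sqrt{8\mathcal E}.$$
In general, let $\Theta_\pm$ be the positive and negative parts of $\rho-\sigma-J$. Both have trace $\vartheta=\frac12\|\rho-\sigma-J\|_1$. The states $(\rho+\Theta_-)/(1+\vartheta)$ and $(\sigma+\Theta_+)/(1+\vartheta)$ differ by $J/(1+\vartheta)$, so the first case applies to them. By (A2) they lie within $\sqrt{\vartheta\|C\|}$ of $\rho$ and $\sigma$, respectively. ∎

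## B. The lower bound

The next proof combines the square-root form of the cost, known for diagonal states [5,3], with the Hopf–Lax argument known as Kuwada's lemma [15]. Let $\Delta$ be the diameter of $X$.

**Proposition B1.** *Assume (H1) and $\varepsilon<1/2$. Let $C=4P_-\hat c$, where $c$ is bounded and symmetric and $c\ge\max(d^2,\varepsilon^{-4}d^3)$ on $(\operatorname{supp}\lambda)^2$. Then, for all states,*
$$M_2^2\le\frac{\mathcal W_C^2}{1-2\varepsilon}+6\Delta\varepsilon^2 .$$

*Proof. Step 1: a single coupling.* Let $\omega$ be an optimal coupling of $\rho',\sigma'$, with cost $w^2$. The density $\pi(x,y)=\langle x,y|\omega|x,y\rangle$ couples $H_{\rho'}$ and $H_{\sigma'}$. Put $\pi^\top(x,y)=\pi(y,x)$ and $\zeta_{xy}=|x,y\rangle-|y,x\rangle$. Then $C=\iint c\,|\zeta_{xy}\rangle\langle\zeta_{xy}|$, so
$$w^2=\iint c\,\|\omega^{1/2}\zeta_{xy}\|^2\ge\iint c\,\big(\sqrt\pi-\sqrt{\pi^\top}\big)^2 .$$
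Suppose that $(\phi(x)-\phi(y))^2\le G(x)c(x,y)$ on $(\operatorname{supp}\lambda)^2$, with $G\ge0$. By symmetry the same holds with $G(y)$. The Cauchy–Schwarz inequality and $(\sqrt\pi+\sqrt{\pi^\top})^2\le2(\pi+\pi^\top)$ give
$$\begin{aligned}\int\phi\,d(H_{\sigma'}-H_{\rho'})&=\frac12\iint(\phi(y)-\phi(x))(\pi-\pi^\top)\\&\le w\Big(\iint_{x\ne y}\frac{(\phi(x)-\phi(y))^2}{c}\,\pi\Big)^{1/2}\le w\Big(\int G\,d\mu\Big)^{1/2}\end{aligned}\tag{B1}$$
for every convex combination $\mu$ of $H_{\rho'}$ and $H_{\sigma'}$.

*Step 2: potentials.* For a continuous $f$ put $f_s(x)=\min_z[f(z)+d(z,x)^2/(2s)]$. Kantorovich duality [16] states that
$$\tfrac12M_2(\rho,\sigma)^2=\sup_f\Big(\int f_1\,dH_\sigma-\int f\,dH_\rho\Big).$$
The function $f_s\le f$ is $(\Delta/s)$-Lipschitz in $x$. It is nonincreasing and locally Lipschitz in $s$. Let $z$ be a minimizer for $f_s(x)$ and put $v_s(x)=d(z,x)/s$. Using $z$ as a competitor, we get $\partial_sf_s(x)=-v_s(x)^2/2$ wherever the derivative exists, and
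$$f_s(y)-f_s(x)\le v_s(x)\,d+d^2/(2s),\qquad d=d(x,y).$$
For $t\in[\varepsilon,1-\varepsilon]$ define
$$\phi_t=\frac1\varepsilon\int_t^{t+\varepsilon}f_s\,ds,\qquad g_t=-2\partial_t\phi_t=\frac2\varepsilon(f_t-f_{t+\varepsilon})=\frac1\varepsilon\int_t^{t+\varepsilon}v_s^2\,ds.$$
Then $0\le g_t\le\Delta^2/\varepsilon^2$, and $g_t$ is $(4\Delta/\varepsilon^2)$-Lipschitz. Averaging over $s$, and then exchanging $x$ and $y$, we obtain
$$|\phi_t(x)-\phi_t(y)|\le\sqrt{\max(g_t(x),g_t(y))}\;d+d^2/(2\varepsilon).$$
Consequently,
$$(\phi_t(x)-\phi_t(y))^2\le g_t(x)d^2+6\Delta\varepsilon^{-2}d^3\le\big(g_t(x)+6\Delta\varepsilon^2\big)\,c(x,y).$$

*Step 3: chains.* Take a chain of length $\ell>0$ from $\rho$ to $\sigma$. Let $\mu_t$, $t\in[\varepsilon,1-\varepsilon]$, interpolate its Husimi distributions linearly, spending on each step a time proportional to its length. By (B1), apart from finitely many $t$,
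$$\frac{d}{dt}\int\phi_t\,d\mu_t\le-\frac12\int g_t\,d\mu_t+\frac{\ell}{1-2\varepsilon}\Big(\int g_t\,d\mu_t+6\Delta\varepsilon^2\Big)^{1/2}\le\frac{\ell^2}{2(1-2\varepsilon)^2}+3\Delta\varepsilon^2 .$$
Integrate, use $\phi_\varepsilon\le f$ and $\phi_{1-\varepsilon}\ge f_1$, and optimize over $f$ and over the chain. ∎

## C. Transport of coherent states

**Lemma C1.** *Let $C$ be a quantum cost matrix. Let $|x_0\rangle,\dots,|x_L\rangle$ be unit vectors with $|\langle x_k|x_{k+1}\rangle|\le\varepsilon$ and $\langle\zeta_k|C|\zeta_k\rangle\le8b^2$, where $\zeta_k=|x_k,x_{k+1}\rangle-|x_{k+1},x_k\rangle$. Put $\Pi_k=|x_k\rangle\langle x_k|$, with $\Pi_k=\Pi_0$ for $k<0$ and $\Pi_k=\Pi_L$ for $k>L$. Let $z_k\propto e^{-\varepsilon|k|}$ be a probability distribution on $\mathbb Z$, and set*
$$\beta_i=\sum_{k\in\mathbb Z}z_{k-i}\Pi_k .$$
*Then $\beta_i-\beta_{i+1}$ is the current of a flow with $\gamma\le\beta_i$, $\gamma\le\beta_{i+1}$ and $\mathcal E\le\chi b^2$, where $\chi=(1+\varepsilon)e^\varepsilon$.*

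*Proof.* For $0\le k<L$ consider the flow
$$\xi=|x_k,x_{k+1}\rangle+|x_{k+1},x_k\rangle,\qquad\eta=\zeta_k/4.\tag{C1}$$
Its current is $\Pi_k-\Pi_{k+1}$ and its energy is at most $b^2/2$. Its load is
$$\Pi_k+\Pi_{k+1}+\Pi_k\Pi_{k+1}+\Pi_{k+1}\Pi_k\le(1+\varepsilon)(\Pi_k+\Pi_{k+1}).$$
Rescale it by (A1) with $t=z_{k-i}$ and $u=z_{k-i}/(2\chi)$, and sum over $k$. The total current is $\sum_kz_{k-i}(\Pi_k-\Pi_{k+1})=\beta_i-\beta_{i+1}$. The total energy is at most $\chi b^2$. The total load is at most
$$\sum_{k=0}^Le^{-\varepsilon}\,\frac{z_{k-i}+z_{k-i-1}}2\,\Pi_k\le\sum_{k=0}^L\min(z_{k-i},z_{k-i-1})\,\Pi_k,$$
which lies below both $\beta_i$ and $\beta_{i+1}$. ∎

In the rest of this section and in Sec. D we assume (H1)–(H3) and take $C$ from (2). Note that $C\le4\hat c$ and $\|C\|=O(\varepsilon^{-4})$, and that $h$ is eventually smaller than any fixed power of $\varepsilon$. Summing (H3) over shells with the help of (H2) gives
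$$\int|\langle x|y\rangle|\,d(x,y)^k\,dy=O(h^k),\qquad k=0,1,2.\tag{C2}$$
In particular, the Husimi distribution of $\int\Pi_x\,d\mu$ lies within $O(h)$ of $\mu$ in $W_2$. The function $\sqrt c$ is $O(\varepsilon^{-2})$-Lipschitz in each variable, so Minkowski's inequality and (C2) give
$$\langle x,y|\hat c|x,y\rangle^{1/2}\le\sqrt{c(x,y)}+O(h\varepsilon^{-2}).\tag{C3}$$

**Proposition C2.** *For probability measures $\mu,\nu$ on $\operatorname{supp}\lambda$,*
$$\mathcal W_C\Big(\int\Pi_x\,d\mu,\int\Pi_y\,d\nu\Big)\le W_2(\mu,\nu)+O(\varepsilon).$$

*Proof.* Take an optimal classical plan. By Carathéodory's theorem we may replace it with a finitely supported measure $\pi$ having the same averages of $\Pi_x$, $\Pi_y$ and $d(x,y)^2$.

Pairs with $d(x,y)<\varepsilon^4$ are moved at the outset by product couplings, and then stay fixed. By (C3) this costs $O(\varepsilon^8)$.

Put $L=\lceil\varepsilon^{-5}\rceil$. For each remaining pair divide a geodesic from $x$ to $y$ into $L$ equal parts. By (H2) there are points $x=x_0,x_1,\dots,x_L=y$ of $\operatorname{supp}\lambda$ within $Kh$ of the division points. Consecutive distances equal $d(x,y)/L+O(h)$, so they lie between constant multiples of $\varepsilon^9$ and $\varepsilon^5$. By (H3), the overlap $\langle x_k|x_{k+1}\rangle$ and the exchange term
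$$|\langle x_k,x_{k+1}|\hat c|x_{k+1},x_k\rangle|\le K^4N^2(\sup c)\,e^{-2d(x_k,x_{k+1})/(Kh)}$$
are smaller than any power of $1/N$. Together with (C3), this shows that Lemma C1 applies with $b=(1+O(\varepsilon))\,d(x,y)/L$.

The $j$-th absolute moment of $(z_k)$ is $O(\varepsilon^{-j})$. Product couplings and (C3) therefore give
$$T_C(\Pi_x,\beta_0)+T_C(\beta_L,\Pi_y)=O(\varepsilon^8).$$

Now average the states $\beta_i$ and the flows with the weights $\pi$, using (A1) with $t=u$ equal to the weight. By Lemma A3(a), each of the $L$ moves $i\to i+1$ has length at most $(1+O(\varepsilon))W_2(\mu,\nu)/L$. By convexity of $T_C$, the initial and final moves have length $O(\varepsilon^4)$. ∎

## D. Removing coherence: proof of Theorem 1

**Proposition D1.** *Suppose that $D=2$ or that $\|\rho\|\le N^{2/D-1}/\log^{13}N$. Then there is a probability measure $\mu$ on $\operatorname{supp}\lambda$ with*
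$$W_2(\mu,H_\rho)\le\varepsilon^4,\qquad\mathcal W_C\Big(\rho,\int\Pi_y\,d\mu\Big)=O(\varepsilon).$$

*Proof.* Put $\delta=h\varepsilon^{-12}$ and
$$k=\begin{cases}1_{\{d\le\delta\}},&D\ne2,\\ 1_{\{d\le\varepsilon^4\}}/(\delta^2+d^2),&D=2,\end{cases}\qquad q(x,y)=\frac{k(x,y)}{\int k(x,y')\,dy'}.$$
By (H2), the denominator is of exact order $N\delta^D$ in the first case and $N\log N$ in the second, uniformly in $x$. In both cases
$$\int q\,dy=1,\qquad\int q\,dx=O(1),\qquad\sup q=O\big((h/\delta)^D\big)=O(\varepsilon^{12}).\tag{D1}$$
Let $Q=\hat q$, so that $\operatorname{Tr}_BQ=\mathbb 1$. Define the measure-and-prepare channel
$$\Psi(\rho)=\operatorname{Tr}_A(\rho\otimes\mathbb 1)Q=\iint q(x,y)\langle x|\rho|x\rangle\,\Pi_y\,dx\,dy,$$
and put $\tau=\Psi(\rho)$. Then $\tau=\int\Pi_y\,d\mu$, where $\mu$ arises from $H_\rho$ by moving mass over distances at most $\varepsilon^4$. It remains to bound $\mathcal W_C(\rho,\tau)$.

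*Step 1: the current.* We shall use flows with
$$\xi\eta^\dagger=P_+(\rho\otimes\mathbb 1)QP_- .\tag{D2}$$
Expand the projectors, and use $\operatorname{Tr}_BS(F\otimes G)=GF$ and $\operatorname{Tr}_B(F\otimes G)S=FG$. The current $J$ is the Hermitian part of
$$4\operatorname{Tr}_B\xi\eta^\dagger=\rho-\tau+\iint q\,\big(\Pi_y\rho\,\Pi_x-\rho\,\Pi_x\Pi_y\big).\tag{D3}$$
Put $\Lambda(V)=\iint q\,\Pi_xV\Pi_y$. By duality, the integral in (D3) has trace norm at most $2\sup_{\|V\|\le1}\|\Lambda(V)\|$.

By (H1), $\Lambda(V)$ is a compression of the integral operator on $L^2(\lambda)$ with kernel $q(x,y)\langle x|V|y\rangle$. For $\|V\|\le1$, the integral of $|\langle x|V|y\rangle|^2$ in either variable is at most one. By the Cauchy–Schwarz inequality and (D1), the absolute value of the kernel integrates in either variable to $O(\varepsilon^6)$. Schur's test now gives $\|\rho-\tau-J\|_1=O(\varepsilon^6)$.

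By Lemma A3(b), it suffices to realize (D2) with $\gamma\le\rho+\tau$ and $\mathcal E=O(\varepsilon^2)$. To bound the load we use that, for $Y\ge0$,
$$\operatorname{Tr}_BP_+YP_+\le\tfrac12\operatorname{Tr}_B(Y+SYS)=\tfrac12(\operatorname{Tr}_BY+\operatorname{Tr}_AY).\tag{D4}$$

*Step 2: $D\ne2$.* Take
$$\xi=\|\rho\|^{-1/2}P_+(\rho\otimes\mathbb 1)Q^{1/2},\qquad\eta=\|\rho\|^{1/2}P_-Q^{1/2}.$$
By (D4), $\gamma\le(\rho^2+\Psi(\rho^2))/(2\|\rho\|)\le\rho+\tau$. By (C3),
$$\mathcal E=\|\rho\|\operatorname{Tr}CQ\le4\|\rho\|\iint q\,\langle x,y|\hat c|x,y\rangle=O\big(\|\rho\|N\delta^2\big).$$
Since $N\delta^2=N^{1-2/D}\log^{12}N$, the hypothesis on $\|\rho\|$ gives $\mathcal E=O(\varepsilon^2)$.

*Step 3: $D=2$.* With inverses taken on the support of $\tau$, put
$$\xi=P_+(\rho^{1/2}\otimes\tau^{1/2}),\qquad\eta=P_-Q(\rho^{1/2}\otimes\tau^{-1/2}).\tag{D5}$$
If $P$ projects onto $\ker\tau$, then $\operatorname{Tr}(\rho\otimes P)Q=0$, and hence $(\rho\otimes P)Q=0$. So (D2) holds. By (D4), $\gamma\le(\rho+\tau)/2$. Furthermore,
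$$\mathcal E=\operatorname{Tr}QCQ(\rho\otimes\tau^{-1})\le\|Q^{1/2}CQ^{1/2}\|\operatorname{Tr}Q(\rho\otimes\tau^{-1})\le4N\|Q^{1/2}\hat c\,Q^{1/2}\|,$$
because $\operatorname{Tr}Q(\rho\otimes\tau^{-1})=\operatorname{Tr}\tau\tau^{-1}\le N$.

Let $B$ be the isometry $v\mapsto\langle x,y|v\rangle$ into $L^2(\lambda\otimes\lambda)$, so that $\hat F=B^\dagger FB$. The projector $\mathcal P=BB^\dagger$ has kernel $\langle x|x'\rangle\langle y|y'\rangle$. We have
$$\|Q^{1/2}\hat c\,Q^{1/2}\|^{1/2}=\|\sqrt q\,\mathcal P\sqrt c\,\|\le\sup\sqrt{qc}+\sup\sqrt q\;\|[\mathcal P,\sqrt c\,]\|.$$
Schur's test, (C2) and the Lipschitz bound on $\sqrt c$ give $\|[\mathcal P,\sqrt c\,]\|=O(h\varepsilon^{-2})=O(\delta)$. On the support of $q$ we have $c\le2(\delta^2+d^2)$. Both terms on the right are therefore $O((N\log N)^{-1/2})$. Hence $\mathcal E=O(1/\log N)$. ∎

*Proof of Theorem 1.* The lower bound follows from Proposition B1. If $D<2$, every state satisfies the norm condition of Proposition D1 for large $N$. Hence each state $\rho$ allowed in (a) or (b) is $O(\varepsilon)$-close in $\mathcal W_C$ to a mixture $\int\Pi_x\,d\mu$ with $W_2(\mu,H_\rho)=O(\varepsilon)$. When $\rho$ is itself such a mixture, this follows from (C2). Proposition C2 and the triangle inequalities for $\mathcal W_C$ and $W_2$ give the upper bound. ∎

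## E. Obstructions to the classical limit

**Lemma E1.** *Assume (H1) and (H2). Let $V$ be a Haar-random projector of any rank $r\ge1$. Then $\mathbb E\,M_2(V/r,\mathbb 1/N)^2=O(\varepsilon^4)$.*

*Proof.* By (H2) we can partition $X$ into $O(\varepsilon^{-2D})$ cells of diameter at most $\varepsilon^2$. For a cell $Y$ and a Haar-random unit vector $\psi$, the variable $\langle\psi|\hat1_Y|\psi\rangle$ has mean $\lambda(Y)/N$. Its variance is at most $\operatorname{Tr}(\hat1_Y)^2/N^2\le1/N$. The same bounds hold for $H_{V/r}(Y)$, which is an average of $r$ such variables. Match as much mass as possible inside the cells, and the rest arbitrarily. The expected cost is at most $\varepsilon^4+O(\varepsilon^{-2D}N^{-1/2})$. ∎

*Proof of Proposition 3.* Two pure states have only the product coupling. The mean of $T_C$ therefore equals $\operatorname{Tr}C/N^2$ both for two independent Haar-random vectors and for two independent coherent states drawn from $\lambda/N$. In the first case the mean of $M_2^2$ tends to zero, by Lemma E1. In the second it is bounded below by a positive constant, by (H2) and (C2). By Minkowski's inequality, the square roots of these two means of $M_2^2$ differ by at most $2\sup|\sqrt{T_C}-M_2|$. ∎

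**Proposition E2.** *Assume the hypotheses of Theorem 2 with condition (i). Put $U=\log N$ if $D=2$ and $U=1$ if $D>2$. There is $a''>0$ such that a Haar-random projector $V$ of rank $1\le r\le\lceil N^{1-2/D}\rceil$ satisfies, with probability tending to one,*
$$\mathcal W_C(V/r,\mathbb 1/N)\ge a''/\sqrt U .$$

*Proof.* Put $k=1/(h^2+d^2)$ and $k_y=k(\cdot,y)$. The map $F\mapsto\hat F$ is unital and positive, so $\hat F^{-1}\le\widehat{1/F}$ whenever $\inf F>0$, by Choi's inequality [17]. Thus (i) gives $C^{-1}\le\hat k/a$, and
$$a\,(V\otimes\mathbb 1)C^{-1}(V\otimes\mathbb 1)\le\int V\hat k_yV\otimes\Pi_y\,dy\le\sup_y\|V\hat k_yV\|\;\mathbb 1.$$
By (H2), $\operatorname{Tr}\hat k_y=\int k_y\,dx=O(NU)$. Also $\|\hat k_y\|\le h^{-2}$.

Realize $V$ as the projector onto the range of an $N\times r$ standard complex Gaussian matrix $G$. We use two standard facts [18]:

- If $r=o(N)$, then $G^\dagger G\ge N/2$ with probability tending to one.
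- For a fixed matrix $F\ge0$ and $t\ge1$, Chevet's inequality and Gaussian concentration give $\|G^\dagger FG\|=O(\operatorname{Tr}F+(r+t)\|F\|)$ with probability at least $1-e^{-t}$.

Moving $y$ by $O(h)$ changes $k_y$ by a bounded factor. By (H2) it is therefore enough to control $O(N)$ points $y$. Taking $t=2\log N$, we obtain with probability tending to one
$$\sup_y\|V\hat k_yV\|\le\frac2N\sup_y\|G^\dagger\hat k_yG\|=O\Big(U+\frac{r+\log N}{N^{1-2/D}}\Big)=O(U).$$
Since $\operatorname{Tr}V(V/r-\mathbb 1/N)=1-r/N\ge1/2$, Lemma A1 completes the proof. ∎

*Proof of Theorem 2. Case (i).* Take $r=\lceil N^{1-2/D}\rceil$. By Proposition E2, Lemma E1 and Markov's inequality, some projector $V$ satisfies both
$$\mathcal W_C(V/r,\mathbb 1/N)\ge a''/\sqrt U\qquad\text{and}\qquad M_2(V/r,\mathbb 1/N)=O(\varepsilon^2).$$
Both states have norm at most $N^{2/D-1}$, and the claim follows. The constants depend on $C$ only through $a$.

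*Preparation for (ii) and (iii).* Let $(t_\alpha)$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian matrices of order $m+1$. Put $f_\alpha(x)=\langle z|t_\alpha|z\rangle$ and $V_\alpha=\hat f_\alpha$, and write
$$b=\frac m{m+1},\qquad\theta=\frac n{n+m+1}.$$
The average of $|z\rangle\langle z|^{\otimes(n+1)}$ is the normalized symmetrizer. Tracing its last factor against $t_\alpha$ gives $V_\alpha=\frac\theta n\sum_{i=1}^nt_\alpha^{(i)}$ on $\operatorname{Sym}^n\mathbb C^{m+1}$.

The operator $\sum_\alpha t_\alpha\otimes t_\alpha$ equals the swap minus $1/(m+1)$. It follows that
$$\sum_\alpha V_\alpha^2=b\theta,\qquad\sum_\alpha V_\alpha\otimes V_\alpha\le b\theta^2,\qquad\sin^2d(x,y)=b-\sum_\alpha f_\alpha(x)f_\alpha(y).$$
The invariant operator $R=\sum_\alpha(\nabla V_\alpha)^2$ commutes with $S$, and these relations give
$$R\ge2b\theta(1-\theta),\qquad2\,\widehat{\sin^2d}=R+2b(1-\theta).$$
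Here $1-\theta$ is of exact order $h^2$, and $d\le\frac\pi2\sin d$. Hence $R$ dominates a fixed positive multiple of $h^2+\widehat{d^2}$. Condition (i) therefore holds whenever
$$C\ge\kappa P_-R\tag{E1}$$
with $\kappa$ bounded below by a positive constant.

*Case (iii).* The functions $f_\alpha$ are Lipschitz. So $aM_1\le\mathcal W_C\le\sqrt{T_C}$ implies $|\operatorname{Tr}\omega\nabla V_\alpha|=O(\sqrt{\operatorname{Tr}C\omega})$ for every bipartite state $\omega$. Let $\eta$ be an antisymmetric unit vector with $\nabla V_\alpha\eta\ne0$, and let $\xi$ be the symmetric unit vector along $\nabla V_\alpha\eta$. The pure state $(\xi+\eta)/\sqrt2$ gives $\|\nabla V_\alpha\eta\|^2=O(\langle\eta|C|\eta\rangle)$. Summing over $\alpha$ yields (E1).

*Case (ii).* Let $\kappa$ be the largest number for which (E1) holds. Take an antisymmetric vector attaining equality and average its projector over the group. After normalization we obtain an invariant $Z\ge0$, supported on the antisymmetric subspace, with $\operatorname{Tr}ZR=1$ and $\operatorname{Tr}ZC=\kappa$.

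The adjoint representation occurs exactly once in $\operatorname{End}(\operatorname{Sym}^n\mathbb C^{m+1})$. Schur's lemma therefore gives
$$\sum_\alpha\operatorname{Tr}_B(\nabla V_\alpha\,Z\,\nabla V_\alpha)=\frac{\mathbb 1}N,\qquad\operatorname{Tr}_B(\nabla V_\alpha\,Z+Z\,\nabla V_\alpha)=\frac{V_\alpha}{Nb\theta}.$$
The first constant is found by taking the trace. For the second, multiply by $V_\alpha$, take the trace and sum over $\alpha$. The left side then becomes $\operatorname{Tr}ZR=1$.

The flow $\xi=\nabla V_1\,Z^{1/2}$, $\eta=\frac12b\theta Z^{1/2}$ thus has $J=V_1/N$, $\gamma\le\mathbb 1/N$ and $\mathcal E\le\kappa/4$. Consider the states $\rho_\pm=(\mathbb 1\pm V_1/2)/N$, whose norms are at most $3/(2N)$. Lemma A3(b) gives $\mathcal W_C(\rho_+,\rho_-)\le\sqrt{2\kappa}$. On the other hand,
$$\int f_1\,d(H_{\rho_+}-H_{\rho_-})=\frac{\operatorname{Tr}V_1^2}N=\frac{b\theta}{m(m+2)},$$
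so $M_2(\rho_+,\rho_-)\ge a_0$ for some $a_0>0$ depending only on $m$.

For each large $N$ there are now two possibilities. If $\kappa\le a_0^2/8$, then $\operatorname{err}(C)\ge a_0/2$. Otherwise (E1) holds with a fixed constant, and case (i) applies. ∎

## F. Capacity and the line

Here $\Pi_i=|i\rangle\langle i|$.

*Proof of Theorem 4.* Write $C=C_E^Q$.

*Lower bound.* Let $\mu$ attain the capacity, and let $V$ project onto the vector with entries $\sqrt{\mu_i/\operatorname{cap}E}$. Since $C^{-1}\le\sum_{i\ne j}E_{ij}^{-1}\Pi_i\otimes\Pi_j$, we have
$$\|(V\otimes\mathbb 1)C^{-1}(V\otimes\mathbb 1)\|\le1/\operatorname{cap}E.$$
The constraints force $\mu_i\le\operatorname{mesh}E$, so $\operatorname{Tr}V(V-\operatorname{diag}V)\ge1-\operatorname{mesh}E/\operatorname{cap}E$. A single point charge shows that $\operatorname{mesh}E\le\operatorname{cap}E$. The bound now follows from Lemma A1.

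*Upper bound.* By linear programming duality there are $\nu_j\ge0$ with $\sum_j\nu_j=\operatorname{cap}E$ and $\sum_{j\ne i}\nu_j/E_{ij}\ge1$ for all $i$. Choose a stochastic matrix with $q_{ii}=0$ and $q_{ij}\le\nu_j/E_{ij}$. Put
$$Q=\sum_{i,j}q_{ij}\Pi_i\otimes\Pi_j,\qquad\tau=\sum_j\tau_j\Pi_j,\qquad\tau_j=\sum_i\rho_{ii}q_{ij}.$$
Take the flow (D5), but replace $P_+$ by $P_+-\frac12P_0$, where $P_0=\sum_j\Pi_j\otimes\Pi_j$.

The last term of (D3) is now $\sum q_{ij}\Pi_j\rho\,\Pi_i$. The replacement adds
$$-\operatorname{Tr}_BP_0(\rho\otimes\mathbb 1)Q(\mathbb 1-S)=-\sum_{i,j}q_{ij}\Pi_j\rho\,\Pi_i ,$$
so $J=\rho-\tau$ exactly. With $Y=\rho\otimes\tau$ we have $\xi\xi^\dagger\le2P_+YP_++\frac12P_0YP_0$ and $\operatorname{Tr}_BP_0YP_0\le\tau$. By (D4), $\gamma\le2(\rho+\tau)$. Since $\tau$ is diagonal,
$$\mathcal E=\frac12\sum_{j:\,\tau_j>0}\frac1{\tau_j}\sum_{i\ne j}\rho_{ii}\,q_{ij}^2E_{ij}\le\frac12\sum_j\nu_j=\frac12\operatorname{cap}E .$$
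Rescale with $t=1$ and $u=1/2$. Lemma A3(b) gives $\mathcal W_E(\rho,\tau)\le\sqrt{8\operatorname{cap}E}$. The state $\operatorname{diag}\rho$ leads to the same $\tau$, and $2\sqrt8<6$. ∎

*Proof of Corollary 5.* Let $p>2$ and $h=1/N$. The distance $\frac2N\mathcal W_E$ is induced by $4P_-\hat c$ with $c=h^2|i-j|^p$. For large $N$ we have $c\ge\max(d^2,\varepsilon^{-4}d^3)$, so Proposition B1 gives the lower bound.

The geometry $4c$ has mesh $4h^2$, hence capacity at most $4/N$. By Theorem 4 it suffices to prove the upper bound for diagonal states.

Take an optimal classical plan. For each of its pairs $i\ne j$, apply Lemma C1 to the consecutive basis vectors from $i$ to $j$, with $L=|i-j|$ and $b=h$. Cut each of the $L$ moves into $N!/L$ equal parts, using (A1) with $u=1$. Every pair now makes $N!$ moves, each of energy at most $\chi(hL/N!)^2$. Averaging over the plan as in Proposition C2 gives total length at most $\sqrt\chi\,M_2$. The initial and final product couplings cost $O(h^2\varepsilon^{-p})$, which tends to zero.

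Now let $p\le2$. The observable $V=\sum_i(i-1)^{p/2}\Pi_i$ satisfies $\|(C_E^Q)^{-1/2}\nabla V\|\le1$. By Lemma A1,
$$\mathcal W_E(\Pi_1,\Pi_N)\ge\tfrac12\sqrt{E_{1N}}.$$
Put $\rho=\frac34\Pi_1+\frac14\Pi_N$ and $\sigma=\frac12(\Pi_1+\Pi_N)$. The flow (C1) between $|1\rangle$ and $|N\rangle$, rescaled with $t=u=1/4$, gives $\mathcal W_E(\rho,\sigma)\le\sqrt{E_{1N}/32}$. Therefore
$$\frac{\mathcal W_E(\rho,\sigma)}{\mathcal W_E(\Pi_1,\Pi_N)}\le\frac1{\sqrt8},\qquad\text{whereas}\qquad\frac{M_2(\rho,\sigma)}{M_2(\Pi_1,\Pi_N)}=\frac12 .$$
As $M_2(\Pi_1,\Pi_N)\to1$, no rescaling of $\mathcal W_E$ approximates $M_2$ uniformly. ∎
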